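# Stability Certificates from Tensor Unfoldings: A Convexity Characterization and Order Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The U-eigenvalues of an even-order tensor are the eigenvalues of its square unfolding. They give an inexpensive but conservative test for Lyapunov inequalities. This paper determines how much of the conservatism remains when the order of the Lyapunov tensor is free. We first show that a homogeneous polynomial system of odd degree, or a compact family of such systems, has a Lyapunov form that passes the test together with its negative derivative if and only if it has a convex Lyapunov function. We then bound the order. For normalized coefficient tensors of fixed order in dimension $n$, a norm of bounded distortion that decreases with margin $\gamma$ yields a certificate of order $O(n/\gamma^2)$. For families of systems of degree at least three, with $n\ge3$ and $\gamma$ small, this bound is optimal jointly in $n$ and $\gamma$, even when a quartic sum-of-squares certificate exists. For a single system we prove a lower bound of order $\gamma^{-3/2}$ and leave the exact exponent open. Finally, we treat nonhomogeneous systems of odd degree at least three with a Hurwitz linear part. An unfolding certificate with a slack near the origin exists exactly when the system and its leading part both have convex Lyapunov functions.

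## I. Introduction

A quadratic Lyapunov function for a linear system is verified by computing the spectra of two symmetric matrices. The test loses nothing, since every asymptotically stable linear system has such a function. For polynomial systems the two matrices become tensors, whose positive definiteness is hard to decide.

Cui, Zhang, Jardón-Kojakhmetov and Cao [1] proposed to use the eigenvalues of the square unfolding instead. A sum-of-squares (SOS) test searches over all Gram matrices of a form, whereas this U-eigenvalue test reads one matrix off the coefficients. In [1] the Lyapunov function is fixed to be quadratic, and the test is shown to be conservative. This leaves a natural question: *which systems can be proved stable by U-eigenvalues when the Lyapunov tensor may have any order, and what order is needed?*

Existing converse theorems mostly concern less restrictive certificates. For homogeneous systems, a homogeneous polynomial Lyapunov function can be converted into an SOS certificate [2], with no bound on the degree. Such a function need not exist [3], although a rational one does [4]. Under exponential stability on a bounded region, SOS Lyapunov functions exist with a degree exponential in the Lipschitz-to-decay ratio [5], and this growth is unavoidable [6]. These bounds do not cover a certificate for the derivative. Sums of even powers and SOS-convex forms are known to suffice for switched *linear* systems [7], [8].

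The closest earlier result is Reznick's theorem [9]. If $S$ is a positive definite form, then $|x|^{2N}S$ is a sum of even powers of linear forms for large $N$. For fixed degree, $N=O(n/\gamma)$ suffices, where $\gamma$ is the ratio of the minimum to the maximum of $S$ on the sphere. Such sums have positive semidefinite unfoldings, so the theorem settles existence for homogeneous systems with a *quadratic* Lyapunov function. Its proof depends on rotational symmetry.

In this paper, we mainly consider the systems
$$\dot x=Ax^{d},\qquad A\in\mathcal A, \tag{1}$$
where $d$ is odd and $\mathcal A$ is a nonempty compact set of tensors of order $d+1$. A singleton gives one system, and a larger set describes uncertain or switched coefficients.

**Contributions.** First, in Sections III–IV, we prove that (1) has an unfolding certificate exactly when it has a convex Lyapunov function. The certificates are moment tensors of one explicit log-concave density. Under the normalization of Assumption 1, their order is $O(\kappa^4n/\gamma^2)$ for fixed $d$, where $\kappa$ is the distortion of a norm decreasing with margin $\gamma$. Second, in Section V, we show that the factor $n/\gamma^2$ is optimal for families with $d\ge3$, $n\ge3$ and small $\gamma$. Finally, Section VI gives a characterization for nonhomogeneous systems of odd degree at least three with a Hurwitz linear part, and Section VII examines a single planar system.

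*Notation:* Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\mathbb S^{n-1}$ is the unit sphere. The space of real tensors of order $k$ and dimension $n$ is $\mathbb R^{[n,k]}$, with entrywise inner product $\langle\cdot,\cdot\rangle$. A form is a homogeneous polynomial. The subdifferential of a convex function $J$ is $\partial J$. For a polynomial $P$, the differential operator $P(\partial)$ is obtained by substituting partial derivatives for the variables. The letter $g$ denotes a standard Gaussian vector.

## II. Preliminaries

For $A\in\mathbb R^{[n,d+1]}$, put $(Ax^d)_i=\sum A_{ii_1\cdots i_d}x_{i_1}\cdots x_{i_d}$. We always take $A$ symmetric in its last $d$ indices.

The spectral norm $\|A\|$ is the maximum of $|\langle A,u_0\otimes\cdots\otimes u_d\rangle|$ over unit vectors. The nuclear norm $\|T\|_*$ is the infimum of $\sum_l\prod_i|u_{l,i}|$ over all decompositions $T=\sum_l\bigotimes_i u_{l,i}$. Both norms are invariant under permutations of the modes, and
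$$|\langle A,T\rangle|\le\|A\|\|T\|_*,\qquad \|S\otimes T\|_*\le\|S\|_*\|T\|_*,\qquad \|I\|_*\le n,$$
where $I$ is the identity matrix.

A form $F$ of degree $2p$ equals $Tx^{2p}$ for a unique supersymmetric tensor $T$. The unfolding $T^{(p)}$ is the $n^p\times n^p$ matrix with rows indexed by the first $p$ indices of $T$ and columns by the last $p$. Its eigenvalues are the *U-eigenvalues* of $T$ [1].

For forms $P$ of degree $2p$, define
$$L_F(P)=\frac{P(\partial)F}{(2p)!}=\frac{F(\partial)P}{(2p)!}.$$
Then $L_F(a_{i_1}\cdots a_{i_{2p}})=T_{i_1\cdots i_{2p}}$, and hence
$$y^\top T^{(p)}y=L_F(Q^2),\qquad Q(a)=\sum y_{i_1\cdots i_p}a_{i_1}\cdots a_{i_p}. \tag{2}$$
The unfolding always vanishes on the orthogonal complement of the symmetric tensors $y$.

**Definition 1.** The form $F$ is *U-nonnegative* if $T^{(p)}\succeq0$. It is *U-positive* if $T^{(p)}$ is positive definite on the symmetric tensors.

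The quadratic form (2) is the classical catalecticant, and the following facts are standard; see [10].

**Lemma 1.** Let $F$ be a form of degree $2p\ge2$.

1. If $F$ is U-nonnegative, it is convex and SOS. If $F$ is U-positive, it is also positive definite.
2. The U-nonnegative forms constitute a closed convex cone. U-nonnegativity is preserved by linear substitutions, including restrictions to subspaces.
3. If $F(y,t)$ is U-nonnegative and $t$ is a scalar variable, then the coefficient of $t^{2p-2j}$ is a U-nonnegative form in $y$ for $1\le j\le p$.
4. If $F(x)=\int_{\mathbb S^{n-1}}(\theta^\top x)^{2p}\mu(\theta)\,d\theta$ with $\mu$ continuous and positive, then $F$ is U-positive and is a finite sum of $2p$th powers of linear forms.

*Proof.* For (1), the unfolding is a Gram matrix of $F$. Moreover, $F(x)=L_F((a^\top x)^{2p})$ and
$$u^\top\nabla^2F(x)u=2p(2p-1)L_F\big((a^\top x)^{2p-2}(a^\top u)^2\big).$$
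For (2), use (2) above and the identity $L_{F\circ B}(P)=L_F(P\circ B^\top)$ for a matrix $B$. For (3), evaluate $L_F$ at $a_0^{2p-2j}Q(a)^2$, where $a_0$ is dual to $t$ and $a$ is dual to $y$. For (4), we have $L_F(Q^2)=\int Q^2\mu\,d\theta$, and Carathéodory's theorem gives a finite sum. ∎

If a form $F$ of degree $2p$ is convex and positive definite, then $F^{1/2p}$ is a norm, being the gauge of $\{F\le1\}$.

**Definition 2.** A *U-certificate of order $m$* for (1) is a form $V$ of even degree $m\ge2$ such that $V$ and all the forms $-\nabla V(x)^\top Ax^d$, $A\in\mathcal A$, are positive definite and U-nonnegative. It is *strict* if all these forms are U-positive.

**Definition 3.** A *convex Lyapunov function* for $\dot x=f(x)$ is a convex function $J:\mathbb R^n\to\mathbb R$ with $J(0)=0$ such that $J(x)>0$ and $\xi^\top f(x)<0$ for all $x\ne0$ and $\xi\in\partial J(x)$. For (1), one function must serve every $A\in\mathcal A$.

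Such a function is radially unbounded and proves global asymptotic stability. It need not be smooth, even or homogeneous.

## III. Moment Tensors of a Decreasing Norm

In this section we turn a decreasing norm into a U-certificate. Approximating a norm by the moments of a measure is a known technique [11]. The difficulty is that the derivative along a nonlinear vector field must also be a moment of a positive measure.

**Assumption 1.** There are a norm $\nu$ and constants $\kappa\ge1$ and $0<\gamma\le1$ such that $|x|\le\nu(x)\le\kappa|x|$, and every $A\in\mathcal A$ satisfies $\|A\|\le1$ and
$$\xi^\top Ax^d\le-\gamma|x|^d\qquad\text{for all }x\ne0,\ \xi\in\partial\nu(x). \tag{3}$$

### A. Construction of the density

We combine Moreau regularization with Gaussian smoothing. Set
$$\delta=\gamma/2,\qquad \psi(x)=\tfrac12\nu(x)^2+\tfrac\delta2|x|^2,\qquad \varphi(a)=\max_x\{a^\top x-\psi(x)\}.$$
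Since $\psi$ is $\delta$-strongly convex, $\varphi$ is differentiable and $X(a):=\nabla\varphi(a)$ is Lipschitz with constant $1/\delta$ [12, Prop. 12.60]. The map $X$ is homogeneous of degree one.

For $a\neq0$, the relation $a\in\partial\psi(X)$ reads $a=\nu(X)\xi+\delta X$, where $\xi\in\partial\nu(X)$ and $|\xi|\le\kappa$. In particular, $a^\top X\ge|X|^2$. Therefore
$$|X|\le|a|\le2\kappa\,\nu(X)\le2\kappa^2|X|, \tag{4}$$
and (3) gives
$$-a^\top AX^d\ge\gamma\nu(X)|X|^d-\delta|X|^{d+1}\ge\frac{\delta}{2\kappa}|a||X|^d. \tag{5}$$

Now define
$$\Phi(a)=\mathbb E\,\varphi(a+\delta g),\qquad w=e^{-\Phi},\qquad V_m(x)=\int_{\mathbb R^n}(a^\top x)^m w(a)\,da. \tag{6}$$
Jensen's inequality and the Lipschitz bound give $\varphi\le\Phi\le\varphi+\delta n/2$. Since $\psi\le\kappa^2|x|^2$, we also have $\varphi\ge|a|^2/(4\kappa^2)$.

The next lemma compares the derivatives of $w$ with tensor powers of $X$. Working in the nuclear norm keeps the final order linear in $n$.

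**Lemma 2.** Let $\Lambda=\sqrt n/\delta$ and $G_j=(-1)^jw^{-1}\nabla^jw$. Then $|\nabla\Phi-X|\le\delta\Lambda$, and for $j\ge1$,
$$\|G_j-X^{\otimes j}\|_*\le c_j\,\delta\Lambda(|X|+\Lambda)^{j-1}, \tag{7}$$
where $c_j$ depends only on $j$.

*Proof.* Constants in this proof depend only on $j$. Consider the Hermite tensors $H_i(u)=(-1)^ie^{|u|^2/2}\nabla^ie^{-|u|^2/2}$. Each $H_i$ is a signed sum of permuted tensor products of copies of $u$ and $I$, with a number of terms depending only on $i$. Hence $\|H_i(u)\|_*\le c(|u|+\sqrt n)^i$ for $i\le j$.

Differentiating the Gaussian kernel, and using $\mathbb EH_i(g)=0$ for $i\ge1$, gives
$$\nabla^i\Phi(a)=\delta^{1-i}\,\mathbb E\big[(X(a+\delta g)-X(a))\otimes H_{i-1}(g)\big],\qquad i\ge2.$$
For $i=1$ the right-hand side equals $\nabla\Phi-X$. Since $|X(a+\delta g)-X(a)|\le|g|$, we obtain
$$|\nabla\Phi-X|\le\sqrt n=\delta\Lambda,\qquad \|\nabla^i\Phi\|_*\le c\,\delta^{1-i}n^{i/2}=c\,\delta\Lambda^i\quad(2\le i\le j). \tag{8}$$

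By the chain rule, $G_j$ is a signed sum over the partitions of $\{1,\dots,j\}$, in which a block of size $i$ contributes a factor $\nabla^i\Phi$. The partition into singletons contributes $+(\nabla\Phi)^{\otimes j}$. Substitute $\nabla\Phi=X+(\nabla\Phi-X)$ and expand. Every term except $X^{\otimes j}$ contains a factor from (8), of some order $i\ge1$. Its nuclear norm is therefore at most $c\,\delta\Lambda^i(|X|+\Lambda)^{j-i}$. Summing proves (7). ∎

In particular, every derivative of $w$ is bounded by a polynomial times a Gaussian. This justifies the integrations by parts below.

### B. The derivative as a moment tensor

**Lemma 3.** Let $A\in\mathcal A$, let $m\ge2$ be even, and put $D=m+d-1$. Then
$$-\nabla V_m(x)^\top Ax^d=\frac{m!}{D!}\int_{\mathbb R^n}(a^\top x)^Dh(a)w(a)\,da, \tag{9}$$
where $h=-\langle A,a\otimes G_d\rangle+d\,\langle A,I\otimes G_{d-1}\rangle$. Moreover, for a constant $C\ge1$ depending only on $d$,
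$$h(a)\ge\delta\left[\frac{|a||X|^d}{2\kappa}-C\Lambda(|a|+\Lambda)(|X|+\Lambda)^{d-1}\right]. \tag{10}$$

*Proof.* Write $f(x)=Ax^d$. Differentiating in $a$ gives
$$f_i(\partial)(a^\top x)^D=\frac{D!}{(m-1)!}(a^\top x)^{m-1}f_i(x).$$
Multiply by $a_iw$, sum over $i$, and integrate by parts. The result is
$$\int(a^\top x)^D\sum_if_i(-\partial)(a_iw)\,da=\frac{D!}{m!}\nabla V_m(x)^\top f(x).$$
By the Leibniz rule and the symmetry of $A$ in its last $d$ indices, $\sum_if_i(-\partial)(a_iw)=-hw$. This proves (9).

By (7), the first term of $h$ differs from $-a^\top AX^d$ by at most $C\delta\Lambda|a|(|X|+\Lambda)^{d-1}$. The second term has absolute value at most $Cn(|X|+\Lambda)^{d-1}$, and $n=\delta^2\Lambda^2\le\delta\Lambda^2$. Now (10) follows from (5). ∎

### C. Positivity of the unfoldings

The function $h$ may be negative near the origin. However, only its radial moments enter (9), and moments of high order are dominated by large $|a|$.

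**Theorem 1 (Order bound).** For each odd $d$ there is a constant $C_d$ with the following property. Under Assumption 1, $V_m$ is a strict U-certificate for (1) for every even
$$m\ge C_d\,\kappa^4\,\frac{n}{\gamma^2}.$$
Both $V_m$ and its negative derivatives are sums of even powers of linear forms. As $m\to\infty$, suitable positive multiples of $V_m^{1/m}$ converge to $(\nu(x)^2+\gamma|x|^2/2)^{1/2}$, uniformly on compact sets.

*Proof.* In polar coordinates, Lemma 1(4) applies to $V_m$. It also applies to (9) once we show that
$$\int_0^\infty r^{D+n-1}h(r\theta)w(r\theta)\,dr>0\qquad\text{for every }\theta\in\mathbb S^{n-1}. \tag{11}$$

Fix $\theta$. Let $\mathbb E_\theta$ denote expectation for the probability density on $(0,\infty)$ proportional to $r^{D+n-1}w(r\theta)$. Put $s=|X(r\theta)|$. By homogeneity and (4), $r=\lambda s$ for a constant $\lambda\in[1,2\kappa^2]$. Let $\rho=(\mathbb E_\theta s^{d+1})^{1/(d+1)}$.

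Integrating the derivative of $r^{D+n}w(r\theta)$ and applying Lemma 2 gives
$$D+n=\mathbb E_\theta\big[r\,\theta^\top\nabla\Phi(r\theta)\big]\le\lambda\,\mathbb E_\theta[s(s+\Lambda)]\le2\kappa^2\rho(\rho+\Lambda). \tag{12}$$
Set $K=2^{d+2}C$, with $C$ from (10), and take $C_d=16K^2$. Then $m\ge4K^2\kappa^4\Lambda^2$, so (12) forces $\rho\ge K\kappa\Lambda$. In particular, $\rho\ge\Lambda$.

Since $r+\Lambda\le\lambda(s+\Lambda)$, inequality (10) and Minkowski's inequality give
$$\mathbb E_\theta h\ge\delta\lambda\left[\frac{\rho^{d+1}}{2\kappa}-C\Lambda(\rho+\Lambda)^d\right]\ge\delta\lambda\rho^d\left[\frac{\rho}{2\kappa}-2^dC\Lambda\right]\ge\frac{\delta\lambda\rho^{d+1}}{4\kappa}>0.$$
This proves (11).

For the last claim, let $\Omega=\{\varphi\le1/2\}$, the dual unit ball of the norm $\sqrt{2\psi}$. Replacing $\Phi$ by $\varphi$ in (6) changes $V_m(x)$ by a factor between $1$ and $e^{\delta n/2}$. Since $\varphi$ is homogeneous, the resulting integral is a constant multiple of $\int_\Omega(a^\top x)^mda$. The $m$th root of the latter tends to $\max_{a\in\Omega}|a^\top x|=\sqrt{2\psi(x)}$. Pointwise convergence of finite convex functions is uniform on compact sets. ∎

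**Remark 1.** By Lemma 1, the same degree bound holds for SOS certificates of both Lyapunov inequalities. Also, $V_m$ depends only on $\nu$, $\gamma$ and $m$. For coefficient tensors that are affine in controller parameters, one linear matrix inequality is therefore satisfied by every controller meeting Assumption 1 with the given $\nu$ and $\gamma$.

## IV. Characterization of U-Certifiable Systems

We now show that convexity is the only obstruction.

**Theorem 2 (Convexity criterion).** For odd $d$ and compact $\mathcal A$, the following statements are equivalent.

1. The family (1) has a U-certificate.
2. It has a convex Lyapunov function.
3. Inequality (3) holds on $\mathcal A$ for some norm $\nu$ and some $\gamma>0$.
4. It has a strict U-certificate of every sufficiently large even order.

*Proof.* Statement 4 implies statement 1, which implies statement 2 by Lemma 1(1). If statement 3 holds, we rescale $\nu$ and $\mathcal A$ by positive constants and adjust $\gamma$ to meet Assumption 1. Theorem 1 then gives statement 4.

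It remains to derive statement 3 from statement 2. Let $J$ be a convex Lyapunov function. The vector fields are odd, so $J(x)+J(-x)$ is another one, and we may assume that $J$ is even. Then $\{J\le1\}$ is the unit ball of a norm $\nu$.

If $\nu(x)=1$, each $\xi\in\partial\nu(x)$ is a nonzero outer normal to this ball. It is therefore a positive multiple of an element of $\partial J(x)$ [13, Cor. 23.7.1], so $\xi^\top Ax^d<0$. These triples $(x,\xi,A)$ form a compact set, and homogeneity gives (3). ∎

## V. Optimality of the Order

For the Euclidean norm, [9] gives order $O(n/\gamma)$. This section shows that the additional factor $1/\gamma$ in Theorem 1 is necessary for general norms.

### A. A necessary condition for U-nonnegativity

We test the unfolding on squares built from Jacobi polynomials. The extreme zeros of orthogonal polynomials play a similar role in the analysis of SOS hierarchies [14].

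**Lemma 4.** There is an absolute constant $c_0>0$ with the following property. Let $q,j\ge1$, $\varepsilon\ge0$ and $y=(y_0,y')\in\mathbb R\times\mathbb R^q$. If
$$F(y)=|y|^{2j}\big(|y'|^2+\varepsilon|y|^2\big)$$
is U-nonnegative, then $\varepsilon\ge c_0\min\{1,q/j\}$.

*Proof.* **Case $j\ge5(q+2)$.** Put $N=2j+2$ and $Q(y)=|y'|^2+\varepsilon|y|^2$. The matrix of $Q$ has trace $q+\varepsilon(q+1)$. The form $|y|^{2j}$ is a positive multiple of $\mathbb E(g^\top y)^{2j}$. Hence, for forms $P$ of degree $N$, the value $L_F(P)$ is a fixed positive multiple of
$$\mathbb E\,[(Q(\partial)P)(g)]=\mathbb E\big[\big(Q(g)-q-\varepsilon(q+1)\big)P(g)\big],$$
where the equality is Gaussian integration by parts.

Let $l=\lceil j/2\rceil$ and $\tau=|a'|^2/|a|^2$. For a polynomial $\pi$ of degree $l-1$, the form $P(a)=|a|^N\pi(\tau)^2$ is SOS. At $a=g$, the variable $\tau$ is independent of $|g|$ and has the $\mathrm{Beta}(q/2,1/2)$ distribution. Also, $\mathbb E|g|^{N+2}=(N+q+1)\mathbb E|g|^N$. Thus $L_F(P)\ge0$ becomes
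$$N\varepsilon\ge q-(N+q+1)\bar\tau,\qquad \bar\tau=\frac{\mathbb E[\tau\pi(\tau)^2]}{\mathbb E[\pi(\tau)^2]}. \tag{13}$$

Set $\alpha=q/2$ and $b=l+\alpha-1/2\ge l$. The orthogonal polynomial of degree $l$ for this Beta distribution is
$$\omega(\tau)={}_2F_1(-l,b;\alpha;\tau)=1-\frac{lb}{\alpha}\tau+\frac{l(l-1)b(b+1)}{2\alpha(\alpha+1)}\tau^2-\cdots,$$
with zeros $0<\tau_1<\cdots<\tau_l<1$ [15, Ch. IV]. Choose $\pi=\omega/(\tau-\tau_1)$. Orthogonality gives $\mathbb E[(\tau-\tau_1)\pi^2]=\mathbb E[\omega\pi]=0$, so $\bar\tau=\tau_1$.

The two displayed coefficients give the classical Euler–Rayleigh estimate
$$\frac1{\tau_1}\ge\frac{\sum_i\tau_i^{-2}}{\sum_i\tau_i^{-1}}=\frac{lb}{\alpha}-\frac{(l-1)(b+1)}{\alpha+1}=\frac{lb+\alpha(b+1-l)}{\alpha(\alpha+1)}\ge\frac{j^2}{q(q+2)}.$$
Since $j\ge5(q+2)$, it follows that $(N+q+1)\tau_1\le q(2j+q+3)/(5j)\le q/2$. Now (13) gives $\varepsilon\ge q/(4j+4)\ge q/(5j)$.

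**Case $15\le j<5(q+2)$.** Restrict $y'$ to $q'=\lfloor j/5\rfloor-2$ coordinates. We have $j/20\le q'<q$ and $j\ge5(q'+2)$. The first case gives $\varepsilon\ge1/100$.

**Case $j<15$.** Restrict $y'$ to one coordinate $y_1$. At $\varepsilon=0$ we have $L_F(a_0^{2j+2})=0$ and $L_F(a_0^{2j}a_1^2)>0$. So (2) is indefinite on the span of $a_0^{j+1}$ and $a_0^{j-1}a_1^2$. The cone is closed, so $\varepsilon$ has a positive lower bound for each of these finitely many $j$. ∎

### B. A family that requires order $n/\gamma^2$

Let $n\ge3$, $d=2k+3$, $\sigma=2\gamma\le1$ and $x=(y,t)\in\mathbb R^{n-1}\times\mathbb R$. Define
$$\begin{aligned}f_0(x)&=\big((t^2-|y|^2)y,\ 0\big)-\sigma|x|^2x,\\ f_e(x)&=-\big(|y|^2-(e^\top y)^2+\sigma|x|^2\big)x,\qquad e\in\mathbb S^{n-2}.\end{aligned}$$
Let $\mathcal A_\gamma$ consist of the tensors of $\frac12|x|^{2k}f_0$ and of all $\frac12|x|^{2k}f_e$.

**Theorem 3 (Matching lower bound).** There is an absolute constant $c>0$, and for each odd $d\ge3$ a constant $\gamma_d>0$, such that the following hold for all $n\ge3$ and $0<\gamma\le\gamma_d$.

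1. $\mathcal A_\gamma$ satisfies Assumption 1 with $\kappa=\sqrt2$ and margin $\gamma$.
2. $\mathcal A_\gamma$ has a quartic Lyapunov form which, together with its negative derivatives, is positive definite and SOS.
3. Every U-certificate for $\mathcal A_\gamma$ has order $m\ge cn/\gamma^2$.

*Proof of (1).* Each of $|x|^{2k}f_0$ and $|x|^{2k}f_e$ is a sum of two fields $|x|^{2k}(x^\top Qx)Bx$, where the matrices $Q$ and $B$ have norm at most one. Each such field has a tensor of spectral norm at most one, so $\|A\|\le1$ on $\mathcal A_\gamma$.

Take $\nu(x)=\sqrt2\max\{|y|,|t|\}$. For $x\neq0$, the $y$-component of a subgradient $\xi$ is a nonnegative multiple of $y$, and it vanishes when $|y|<|t|$. Also, $\xi^\top x=\nu(x)\ge|x|$. Hence $\xi^\top f_0$ and $\xi^\top f_e$ are at most $-\sigma|x|^3$.

*Proof of (2).* For $V_*=(t^2-|y|^2)^2+t^4$, direct computation gives
$$\begin{aligned}-\nabla V_*^\top f_0&=4|y|^2(t^2-|y|^2)^2+4\sigma|x|^2V_*,\\ -\nabla V_*^\top f_e&=4\big(|y|^2-(e^\top y)^2+\sigma|x|^2\big)V_*.\end{aligned}$$

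*Proof of (3).* Let $V$ be a U-certificate of order $m$. Orthogonal transformations of $y$ permute the family. By Lemma 1(2), we may average over them and assume that
$$V=\sum_{i=0}^{m/2}v_i|y|^{2i}t^{m-2i}.$$
Lemma 1(3) and positive definiteness give $v_i\ge0$ and $v_{m/2}>0$. Put $p=m/2+k$ and write
$$|x|^{2k}V=\sum_{i=0}^pu_i|y|^{2i}t^{2p-2i},\qquad |x|^{2k}\,y^\top\nabla_yV=\sum_{i=0}^pu_i'|y|^{2i}t^{2p-2i}.$$
Here $u_i=\sum_l\binom klv_{i-l}$ and $u_i'=\sum_l\binom kl2(i-l)v_{i-l}$. Therefore $u_p>0$ and
$$2(i-k)u_i\le u_i'\le2iu_i.$$
Set $u_{p+1}=0$.

We first use $f_0$ to limit the growth of the coefficients. For $i<p$, apply Lemma 1(3) to the coefficient of $t^{2p-2i}$ in $-|x|^{2k}\nabla V^\top f_0$. This gives $u_i'-u_{i+1}'+\sigma m(u_i+u_{i+1})\ge0$, and thus
$$(2i+2-2k-\sigma m)u_{i+1}\le(2i+\sigma m)u_i.$$
Consequently, $u_{i+1}\le3u_i$ whenever $i\ge\sigma m+2k$. For
$$j=\min\{\lceil\sigma m\rceil+2k,\ p\}\ge1,$$
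we obtain $u_{j+1}\le3u_j$ and $u_j\ge3^{j-p}u_p>0$.

We next use $f_e$, with $e$ the first coordinate vector and $y=(y_0,y')$. The coefficient of $t^{2p-2j}$ in $-|x|^{2k}\nabla V^\top f_e$ is
$$mu_j|y|^{2j}\big(|y'|^2+\varepsilon|y|^2\big),\qquad \varepsilon=\sigma(1+u_{j+1}/u_j)\le4\sigma.$$
This form is U-nonnegative, so Lemma 4 gives $4\sigma\ge c_0\min\{1,(n-2)/j\}$.

Choose $\gamma_d$ so that $\sigma\le c_0/(16k+8)$. Then $j\ge c_0(n-2)/(4\sigma)\ge4k+2$, and hence $\sigma m\ge j-2k-1\ge j/2$. We conclude that
$$m\ge\frac{c_0(n-2)}{8\sigma^2}\ge\frac{c_0\,n}{96\gamma^2}.\qquad∎$$

## VI. Nonhomogeneous Systems

### A. Anchored certificates

Consider
$$\dot x=f(x)=A_dx^d+\cdots+A_1x, \tag{14}$$
where $d\ge3$ is odd and $A_1$ is Hurwitz. Fix a matrix $P\succ0$ and a radius $R>0$ such that
$$x^\top Pf(x)<0\qquad\text{for }0<|x|\le R. \tag{15}$$
Such a local anchor exists by linearization. For cubic fields, the bound in [1, Thm. 6] supplies one with $P=I$ under its hypotheses.

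Following [1], we unfold a polynomial $S$ through its homogenization $S_e(x,t)$. A slack at the origin cannot be avoided. Indeed, if $S(0)=0$ and $S_e$ is U-nonnegative, then $S_e$ is convex and vanishes on the $t$-axis. It is then independent of $t$, so $S$ is homogeneous. We keep the idea of an anchor and a slack from [1], but confine the slack to a ball inside the anchor region.

**Definition 4.** An *anchored U-certificate* consists of a polynomial $V$ of even degree $m\ge2$ and constants $\eta>0$ and $0<r<R$ with two properties. First, the homogenizations of
$$V\qquad\text{and}\qquad W=-\nabla V^\top f-\eta(|x|^2-r^2)V,$$
to degrees $m$ and $m+d-1$ respectively, are U-positive. Second,
$$\max_{|x|\le r}V(x)<\min_{|x|=R}V(x). \tag{16}$$

The first property makes $V$ positive, radially unbounded and exponentially decreasing outside the ball of radius $R$, and strictly decreasing for $|x|\ge r$. The second places a sublevel set between the two balls.

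### B. Convexity criterion

**Theorem 4.** Under (15), system (14) has an anchored U-certificate if and only if (14) and its leading part $\dot x=A_dx^d$ each have a convex Lyapunov function. In that case the origin is globally asymptotically stable.

*Proof.* **Necessity.** Let $c=\max_{|x|\le r}V$. By (16) and convexity along rays, $V(x)-c\ge c'|x|$ for $|x|\ge R$, with some $c'>0$. Define
$$J(x)=\max\big\{\sqrt{x^\top Px},\ L(V(x)-c)\big\}.$$
For large $L$, the first function is active only when $|x|<R$. At $x\ne0$, the second is active only when $|x|>r$. Each decreases strictly in its region, so $J$ is a convex Lyapunov function for (14).

The form $V_e(x,0)$ is convex and positive definite. Its negative derivative along $A_dx^d$ is at least $W_e(x,0)$, which is positive definite. So the leading part also has a convex Lyapunov function.

**Sufficiency.** We construct a norm on $\mathbb R^{n+1}$ and apply Theorem 1.

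Let $J$ be a convex Lyapunov function for (14). By Theorem 2, some norm $\nu$ satisfies (3) for $A_d$. The leading term dominates at infinity, so there is $R_0>0$ such that $\xi^\top f(x)<0$ whenever $\nu(x)\ge R_0$ and $\xi\in\partial\nu(x)$.

Let $J_1$ be the supremum of the affine functions supporting $J$ at points of $\{\nu\le3R_0\}$. It equals $J$ on that set and is positive off the origin. It is Lipschitz with respect to $\nu$, with some constant $L_0$. Put $L=3L_0$ and
$$J_2=\max\{J_1,\ L(\nu-R_0)\}+LR_0+1.$$
The first function in the maximum is active only where $\nu<2R_0$, and the second only where $\nu>R_0$. Thus $\xi^\top f(x)<0$ for all $x\ne0$ and $\xi\in\partial J_2(x)$. Moreover, $J_2\ge L\nu+1$, with equality outside a bounded set. Since the origin is the unique minimizer of $J_2$, we can choose $r\in(0,R)$ so that $J_2$ satisfies (16).

Every affine function $a^\top x+a_0$ supporting $J_2$ satisfies $|a^\top x|\le L\nu(x)$. Evaluating at its point of contact and at the origin gives $1\le a_0\le J_2(0)$. Hence $|a^\top x+a_0|\le J_2(x)$ for all $x$. Taking the supremum over these functions, define
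$$\hat\nu(x,t)=\sup|a^\top x+a_0t|.$$
This seminorm satisfies $\hat\nu(x,1)=J_2(x)$ and, by continuity, $\hat\nu(x,0)=L\nu(x)$. It is therefore a norm.

Let $z=(x,t)$, and let $F(z)=(t^df(x/t),0)$ be the homogenized field. Take $\zeta\in\partial\hat\nu(z)$. Its $x$-component lies in $\partial J_2(x)$ when $t=1$, and in $L\partial\nu(x)$ when $t=0$. By homogeneity and oddness, $\zeta^\top F(z)<0$ whenever $x\ne0$. Also, $F(0,t)=0$.

For $\beta>0$, consider the homogeneous field
$$F_\beta(z)=F(z)+\beta(|x|^2-r^2t^2)t^{d-3}z,$$
and recall that $\zeta^\top z=\hat\nu(z)>0$. On the compact part of the unit sphere where $|x|\ge r|t|/2$, the quantity $\zeta^\top F$ has a negative upper bound. There $\zeta^\top F_\beta<0$ for small $\beta$. On the rest of the sphere, $\zeta^\top F\le0$ and the added term contributes a negative amount. By compactness, $F_\beta$ satisfies (3) for $\hat\nu$ with some margin $\gamma>0$.

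After normalization, Theorem 1 gives U-positive forms $V_e$ of every large even degree $m$ for which
$$-\nabla V_e^\top F_\beta=-\nabla V_e^\top F-m\beta(|x|^2-r^2t^2)t^{d-3}V_e$$
is U-positive. This form is $W_e$ for $V(x)=V_e(x,1)$ and $\eta=m\beta$.

Finally, we may decrease $\gamma$ as much as we wish before choosing $m$. By the last claim of Theorem 1, a multiple of $V^{1/m}$ is then arbitrarily close to $J_2$ on $\{|x|\le R\}$. This gives (16). ∎

## VII. Illustrative Example: A Single Planar System

The obstructions above also occur without uncertainty or switching. For $0\le\gamma\le1/2$, consider
$$\begin{aligned}\dot x_1&=x_1(2x_2^4-x_1^4)-\gamma x_1x_2^4,\\ \dot x_2&=-x_2(x_1^2-x_2^2)^2-\gamma x_2^5.\end{aligned} \tag{17}$$

**Proposition 1.** System (17) has a quartic SOS certificate for every $\gamma\in[0,1/2]$. For $\gamma=0$ it has no U-certificate. For small $\gamma>0$, the least order of a U-certificate lies between $c\gamma^{-3/2}$ and $C\gamma^{-2}$, with absolute constants $c,C>0$.

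*Proof.* For a form $V$ of degree $m$, put $v(s)=V(s,1)$ and $S(s)=-\dot V(s,1)$. Euler's identity gives
$$S(s)=m\big((s^2-1)^2+\gamma\big)v(s)-s(3-2s^2)v'(s). \tag{18}$$

*a) SOS certificate.* For $V=(2x_1^2-3x_2^2)^2+x_2^4$, this yields
$$-\dot V=4\big((x_1^2-x_2^2)^2+\gamma x_2^4\big)V+8x_1^2x_2^2(2x_1^2-3x_2^2)^2.$$
Both forms are positive definite and SOS.

*b) Upper bound.* On the top side of the rectangle $[-2,2]\times[-1,1]$ we have $\dot x_2\le-\gamma$. On its right side we have $\dot x_1\le-28$. After normalization, Assumption 1 holds for the norm of this rectangle with a margin proportional to $\gamma$. Theorem 1 applies.

*c) Nonexistence.* Let $V$ be a U-certificate of order $m$. By averaging under $x_1\mapsto-x_1$ and scaling, assume that $v$ is even and $v(1)=1$. Then $u=v^{1/m}$ is even and convex, so $u'(1)\ge0$. But $S(1)>0$ means $u'(1)<\gamma$. This excludes $\gamma=0$.

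*d) Lower bound.* For $\gamma>0$, we have $0\le u'<\gamma$ and $u\ge1/2$ on $[0,1]$. Hence $0\le v'/v\le2m\gamma$ there. Since $0\le s(3-2s^2)\le\sqrt2$ on this interval, (18) gives
$$\left|\frac{S(s)}{mv(s)}-(1-s^2)^2\right|\le2\gamma,\qquad 0\le s\le1. \tag{19}$$

Suppose that $\gamma\to0$ and $m\gamma^{3/2}\to0$ along a sequence of certificates. Put $s_i=1-10i\sqrt\gamma$ and $b_i=S(s_i)/(400m\gamma)$ for $i=1,2,3$. Then $|\log v(s_i)|\le60m\gamma^{3/2}\to0$ and $(1-s_i^2)^2/(400\gamma)\to i^2$. By (19), eventually $|b_i-i^2|\le0.01$.

The form $-\dot V$ is convex and positive definite of degree $m+4$. So $S^{1/(m+4)}$ is convex, and therefore so is $S^{1/4}$. This requires $2b_2^{1/4}\le b_1^{1/4}+b_3^{1/4}$. The left side exceeds $2.82$ and the right side is below $2.74$, a contradiction. ∎

**Remark 2.** The family in Theorem 3 is infinite. For a single system, our results place the worst-case exponent of $1/\gamma$ between $3/2$ and $2$, with the lower bound proved for quintic fields. We have not determined its exact value.

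## VIII. Conclusion

This paper identified the homogeneous systems of odd degree whose stability can be certified by tensor unfoldings: they are the systems with a convex Lyapunov function. For normalized families of fixed degree at least three, in dimension at least three and with a fixed distortion bound $\kappa\ge\sqrt2$, the worst-case order at small margin is $\Theta(n/\gamma^2)$. With a local anchor, a corresponding criterion holds for nonhomogeneous systems of odd degree at least three. The exact exponent for single systems and the optimal dependence on $\kappa$ remain open.
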